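\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{parskip}

\DeclareMathOperator{\Betti}{Betti}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We show that the Lie bracket rank-drop loci of vector fields computed by a network of $N$ Riccati-type neurons stop changing at bracket length $2^{O(N\log N)}$, for all weights and in every state dimension, and that length $2^{N/2}$ can be necessary. For polynomial vector fields of degree $q$ on $\R^d$, we place the largest degree of nonholonomy between $q^d$ and $(4d^2q)^d$, which removes the factor $2^{\Theta(d^2)}$ from Gabrielov's bound. The main tool is that polynomial controls of degree linear in the state dimension suffice in two classical results, Sussmann's universal input theorem and the local Chow--Rashevskii theorem, however long the brackets involved.
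\end{abstract}

\title[]{On the Bracket Depth of Neural Network and Polynomial Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

When a neural network parameterizes vector fields $X_1,\dots,X_m$ on $\R^d$, the motions available to the system $\dot x=\sum_iu_iX_i(x)$ are described by the \emph{rank-drop loci}
\[
\mathcal Z_{k,\rho}:=\{x\in\R^d:\ \dim\Delta^k(x)\le\rho\},
\]
where $\Delta^k(x)$ is spanned by the Lie brackets of length at most $k$. For analytic fields, the limiting locus $\mathcal Z_{\infty,\rho}$ consists of the states whose reachable set has dimension at most $\rho$. A finite $k$ gives only an outer approximation, unless it is known to be large enough.

Bracket conditions underlie the interpolation and approximation theorems for deep residual and flow models \cite{CLT,TG}. A separate line of work uses Pfaffian functions to bound the geometric complexity of sets defined by networks \cite{BS,LL}. Gharesifard \cite{Gh} joined the two by bounding the Betti numbers of each $\mathcal Z_{k,\rho}$, uniformly in the weights, for activations satisfying a Riccati equation. That bound grows exponentially with $k$, and, as noted there, the bracket length one needs varies with the weights.

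The length one needs is called the \emph{degree of nonholonomy}. For polynomial fields it was bounded in dimensions two and three in \cite{Ri,GJR}, and algorithms that compute it are given in \cite{SKB}. The best general bound we know of is due to Gabrielov \cite{Ga95,Ga99}. For fields of degree $q$ on $\R^d$ it has the form
\[
2^{2d^2+O(d\log d)}\,q^{2d}.
\]
Inserting Binyamini's later multiplicity estimate \cite{Bi} into his argument gives $2^{d^2+O(d\log d)}q^d$. Gabrielov also treats Noetherian coefficients \cite[Theorem~7]{Ga99}, which covers Riccati networks. For $N$ neurons and a state dimension comparable to $N$, as in recurrent and flow models, the resulting bound is $2^{\Theta(N^2)}$.

We show that the quadratic exponent is unnecessary. We obtain $(4d^2q)^d$ for polynomial fields and $2^{O(N\log N)}$ for networks with a fixed activation. Both bounds are optimal up to a logarithmic factor in the exponent. As a consequence, one explicit Betti number bound holds for all $k\le\infty$. For logistic and hyperbolic tangent networks we also prove that, for all weights and almost all biases, the degree of nonholonomy is bounded independently of the widths and polynomially in the number of layers.

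These bounds rest on a second contribution, which concerns general control systems. Sussmann \cite{Su} proved that a generic smooth input to an analytic system distinguishes all distinguishable pairs of states. We show that a generic polynomial of degree $2d-1$ already does so. We also show that a smooth bracket-generating system reaches every nearby point, at a cost of optimal order, with a polynomial control of degree at most $2d-2$. We are not aware of earlier versions of these statements in which the degree depends on the dimension alone.

Technically, we keep Gabrielov's scheme, which estimates the order of a determinant of brackets along one trajectory. His trajectory belongs to a vector field of degree up to $2^{d-3}q$, and raising degrees of this size to a power proportional to $d$ produces the quadratic exponent. A dimension count in the space of control jets lets us use a field of degree $q+d-1$.

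\section{Neural Network Rank-Drop Loci: A Stabilization Problem}

Consider a feedforward network with $L$ hidden layers of widths $n_1,\dots,n_L$, given by $h^{(0)}(x)=x\in\R^d$ and
\[
s^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=\sigma(s^{(\ell)}),\qquad \ell=1,\dots,L,
\]
where $\sigma$ acts on each coordinate. We call the $b^{(\ell)}$ the \emph{hidden biases}. The network defines the vector fields
\begin{equation}\label{eq:fields}
X_i(x)=c_i+C_i\,h^{(L)}(x),\qquad c_i\in\R^d,\quad C_i\in\R^{d\times n_L},\quad i=1,\dots,m.
\end{equation}
The model of \cite{Gh}, where each coefficient has its own network, is recovered by placing those networks side by side. We use the activations of \cite{TG,Gh}.

\begin{definition}
A nondecreasing function $\sigma:\R\to\R$ belongs to $\mathcal A_{\mathrm{quad},r}$ if $\zeta=\sigma^{(r)}$ satisfies $\zeta'=a_0+a_1\zeta+a_2\zeta^2$ for some constants with $a_2\ne0$.
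\end{definition}

We assume throughout that this equation holds on all of $\R$, so that $\sigma$ is analytic, and that $\sigma$ is not affine. The logistic function and $\tanh$ have $r=0$, and softplus has $r=1$. We put
\[
N:=n_1+\dots+n_L,\qquad R:=(r+1)N.
\]

A \emph{bracket of length $k$} is a field $[X_{i_1},[X_{i_2},\dots,X_{i_k}]\dots]$. By the Jacobi identity, these span all iterated brackets of that length. We write $\Delta^\infty(x)=\bigcup_k\Delta^k(x)$, and $\Betti(S)$ for the sum of the Betti numbers of $S$.

\begin{definition}
The \emph{degree of nonholonomy} of $X_1,\dots,X_m$ at $x$ is
\[
\kappa(x):=\min\{k\ge1:\ \Delta^k(x)=\Delta^\infty(x)\}.
\]
\end{definition}

{\bf Problem Statement:} Determine how large $\kappa$ can be, over all states and all weights of a given architecture. Equivalently, find the least $k$ for which $\mathcal Z_{k,\rho}=\mathcal Z_{\infty,\rho}$ always holds. Then use it to bound the topology of the limiting loci.

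\section{Main Results}

We begin with polynomial vector fields, where the statement is simplest.

\begin{theorem}\label{thm:poly}
Let $d\ge2$ and $q\ge1$. Every finite family of polynomial vector fields of degree at most $q$ on $\R^d$ satisfies
\[
\kappa(x)\le(4d^2q)^d\qquad\text{for all }x\in\R^d.
\]
There is such a family with $\kappa(0)=1+q+\dots+q^d$.
\end{theorem}

The lower bound comes from a chain of integrators of a familiar kind, and the contribution is the upper bound. A gap of $d^{O(d)}$ remains. By Lemma~\ref{lem:lower}, reducing it to $2^{O(d)}$ would also improve the multiplicity estimate of \cite{Bi} for a single vector field.

For networks, the number of neurons takes the place of the dimension.

\begin{theorem}\label{thm:net}
Let $\sigma\in\mathcal A_{\mathrm{quad},r}$, consider the fields \eqref{eq:fields}, and put
\[
k_*:=\big(4(R+1)^2(2L+1)\big)^{R+1}.
\]
\begin{enumerate}
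\item For all $d$, $m$, weights and biases, $\kappa(x)\le k_*$ at every $x$. Thus $\mathcal Z_{k,\rho}=\mathcal Z_{\infty,\rho}$ for $k\ge k_*$.
\item There is an absolute constant $C$ such that, for all $\rho$ and all $1\le k\le\infty$,
\[
\Betti(\mathcal Z_{k,\rho})\le d^{\,2R}(R+1)^{CR^2}.
\]
\item For each even $N$, there are weights with $L=1$ and $d=N$ such that $\sup_x\kappa(x)>2^{N/2}$ for every choice of hidden biases. For each $L$, there is a network of width two with $d=2$ and $\kappa(0)=2^L+1$.
\end{enumerate}
\end{theorem}

Unlike the bound in \cite{Gh}, the bound in (2) involves neither $k$ nor $m$. We do not claim that it is sharp.

The first example in (3) survives every change of the hidden biases. For $r=0$, the next result shows that no example of exponential growth in a fixed state dimension can do so.

\begin{theorem}\label{thm:generic}
Let $\sigma\in\mathcal A_{\mathrm{quad},0}$ and $d\ge2$, and fix arbitrary $W^{(\ell)}$, $c_i$ and $C_i$. For Lebesgue-almost every vector of hidden biases,
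\[
\kappa(x)\le\big(4d^2(2L+1)\big)^{2d}\qquad\text{for all }x\in\R^d.
\]
\end{theorem}

\subsection{Control Geometry}

Let $V\subset\R^d$ be open, let $U\subset\R^m$ be open and connected, and let $f:V\times U\to\R^d$ be real-analytic. We consider the system $\dot x=f(x,u)$ and regard $f_v:=f(\cdot,v)$ as a vector field. For an analytic function $P$ on $V$, put
\[
\mathcal I(P):=\{x\in V:\ f_{v_1}\cdots f_{v_s}P(x)=0\ \text{ for all }s\ge0,\ v_1,\dots,v_s\in U\}.
\]
By analyticity, this closed set consists of the states from which no piecewise constant control can leave $\{P=0\}$.

\begin{theorem}\label{thm:universal}
Almost every polynomial $u:\R\to\R^m$ of degree at most $d-1$ with $u(0)\in U$ has the following property. For every initial state $x(0)\notin\mathcal I(P)$, the solution of $\dot x=f(x,u(t))$ satisfies $P(x(t))\not\equiv0$ near $t=0$. For $d\ge2$, the degree $d-1$ cannot be lowered in general.
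\end{theorem}

Given an analytic output $H$, apply the theorem to two copies of the system with $P(x,x')=|H(x)-H(x')|^2$. It shows that almost every polynomial input of degree at most $2d-1$ distinguishes all distinguishable pairs of states. This is the form of Sussmann's theorem announced in the introduction. It applies to a controlled network with $w$ unknown parameters by treating them as constant states, which replaces $d$ by $d+w$.

The last result needs no analyticity. We write $\dist$ for the sub-Riemannian distance defined by $X_1,\dots,X_m$.

\begin{theorem}\label{thm:chow}
Let $X_1,\dots,X_m$ be smooth vector fields near $x_0\in\R^d$, where $d\ge2$, with $\Delta^\infty(x_0)=\R^d$. There is a constant $C>0$ such that every $x$ near $x_0$ is reached from $x_0$ in time one by the system $\dot x=\sum_iu_iX_i(x)$, using a polynomial control with
\[
\deg u\le2d-2,\qquad \max_{0\le t\le1}|u(t)|\le C\dist(x_0,x).
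\]
\end{theorem}

The degree is independent of $\kappa(x_0)$, which can be arbitrarily large. Linear growth in $d$ is necessary: for $m=2$, polynomials of degree less than $d/2-1$ have fewer than $d$ coefficients.

\section{Proof of main results}

\subsection{Mathematical Preliminaries}

For a vector field $\xi$ with $\xi(x)\neq0$ and a function $P$, let
\[
\ord_x^\xi P:=\inf\{\mu\ge0:\ \xi^\mu P(x)\ne0\}.
\]
This is the order of vanishing of $P$ along the trajectory of $\xi$ through $x$. We use two results about it.

\begin{theorem}[Binyamini \cite{Bi}]\label{thm:mult}
Let $\xi$ be a polynomial vector field of degree at most $\delta$ on $\C^D$ with $\xi(x)\ne0$. Let $P$ be a polynomial of degree at most $p$, where $p\ge D-1$. If $\ord_x^\xi P$ is finite, then it is at most $2^{D+1}(p+(D-1)\delta)^D$.
\end{theorem}

\begin{theorem}[{Gabrielov, Khovanskii \cite[Theorem~$1'$]{Ga99}}]\label{thm:euler}
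Let $\xi$ and $P$ be holomorphic near $x\in\C^D$, with $\xi(x)\ne0$ and $\mu=\ord_x^\xi P<\infty$. Let $P_\varepsilon$ be any holomorphic deformation of $P$. Let $F_k$ be the Milnor fibre
\[
F_k=\{P_\varepsilon=\xi P_\varepsilon=\dots=\xi^{k-1}P_\varepsilon=0\}\cap B(x,\eta),\qquad 0<|\varepsilon|\ll\eta\ll1.
\]
Then $\mu=\sum_{k=1}^{\mu}\chi(F_k)$.
\end{theorem}

We also use the following classical facts.
\begin{enumerate}
\item[(F1)] \cite[Theorem~3]{Mi}. A subset of $\R^n$ defined by a system of weak polynomial inequalities whose degrees sum to $\nu$ has total Betti number at most $(\nu+2)^n$.
\item[(F2)] \cite[Theorem~3.4]{GV}. Let $y_1,\dots,y_R$ be a Pfaffian chain of degree $\alpha$ on $\R^n$. This means that the $y_j$ are analytic and that each partial derivative of $y_j$ is a polynomial of degree at most $\alpha$ in $x,y_1,\dots,y_j$. Then the zero set of a polynomial of degree at most $\beta$ in $(x,y)$ has total Betti number at most $2^{R(R-1)/2}\,O(n\beta+n\alpha)^{n+R}$.
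\item[(F3)] \cite{Na}. If the $X_i$ are analytic, every point lies on a connected analytic submanifold $M$ with $T_xM=\Delta^\infty(x)$ for all $x\in M$.
\item[(F4)] \cite{Be}. If the $X_i$ are smooth and $\Delta^\infty(x_0)=\R^d$, there are coordinates centred at $x_0$ and positive integers $w_1,\dots,w_d$ with the following properties. Put $\Theta_\lambda(x)=(\lambda^{w_j}x_j)_j$. As $\lambda\downarrow0$, the fields $\lambda(\Theta_\lambda^{-1})_*X_i$ converge in $C^\infty$ on compact sets to polynomial fields $\widehat X_i$, whose brackets span $\R^d$ everywhere. Moreover, $\dist(x_0,x)$ is comparable to $\max_j|x_j|^{1/w_j}$ near $x_0$.
\end{enumerate}

\subsection{Main proofs}

We first prove the dimension count on which all the results depend. It is in the spirit of the bounds on the order of input--output equations by the state dimension \cite{WS}.

Let $f$ be as in Theorem~\ref{thm:universal}. Put $J_0=V$, and for $a\ge1$ put $J_a=V\times U\times(\R^m)^{a-1}$, with coordinates $(x,u^0,\dots,u^{a-1})$. Fix $e\ge0$ and let $\pi_a:J_{e+1}\to J_a$ be the projections. The trajectories of the field
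\[
\mathcal D:=f(x,u^0)\cdot\partial_x+u^1\cdot\partial_{u^0}+\dots+u^e\cdot\partial_{u^{e-1}}
\]
on $J_{e+1}$ are the curves $(x(t),u(t),u'(t),\dots,u^{(e)}(t))$, where $u$ is a polynomial of degree at most $e$ and $\dot x=f(x,u)$.

\begin{proposition}\label{prop:jets}
Let $\Sigma\subset J_{e+1}$ be a nonempty submanifold of codimension at most $e+1$ to which $\mathcal D$ is tangent. Then $\pi_0$ maps some nonempty open subset of $\Sigma$ submersively onto a submanifold $S\subset V$ to which every $f_v$, $v\in U$, is tangent.
\end{proposition}

\begin{proof}
Shrink $\Sigma$ so that each $\pi_a|_\Sigma$ has constant rank and is a submersion onto a submanifold $\Sigma_a\subset J_a$. Let $\gamma_a$ be the codimension of $\Sigma_a$. Since $\Sigma_{a+1}\subset\Sigma_a\times\R^m$,
\[
\gamma_0\le\gamma_1\le\dots\le\gamma_{e+1}\le e+1.
\]
If $\gamma_0=0$, take $S=\Sigma_0$. Otherwise these $e+2$ integers lie in $\{1,\dots,e+1\}$, so there is a least $a\le e$ with $\gamma_a=\gamma_{a+1}$.

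For this $a$, the manifold $\Sigma_{a+1}$ is open in $\Sigma_a\times\R^m$. It therefore contains a product $O\times U'$ of nonempty open sets $O\subset\Sigma_a$ and $U'\subset\R^m$. Since $\mathcal D$ is tangent to $\Sigma$, the vector
\[
d\pi_a(\mathcal D)=\big(f(x,u^0),u^1,\dots,u^a\big)
\]
is tangent to $\Sigma_a$ at every point of $O$, for every $u^a\in U'$.

Suppose that $a\ge1$. Subtracting these vectors for different values of $u^a$ shows that the tangent space of $\Sigma_a$ contains all the directions $\partial_{u^{a-1}}$. As $\Sigma_a\to\Sigma_{a-1}$ is a submersion, we get $\dim\Sigma_a=\dim\Sigma_{a-1}+m$. Hence $\gamma_{a-1}=\gamma_a$, contrary to the choice of $a$.

Thus $a=0$, and $f(x,v)\in T_x\Sigma_0$ for $x\in O$ and $v\in U'$. By analyticity in $v$, this holds for all $v\in U$. Take $S=O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $e=d-1$ and identify a polynomial control with its jet at $0$, a point of $\R^{md}$. The controls that fail form the projection to $\R^{md}$ of
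\[
A:=\{z\in J_d:\ \pi_0(z)\notin\mathcal I(P),\ \ \mathcal D^jP(z)=0\text{ for all }j\ge0\}.
\]
This is a real-analytic subset of an open subset of $J_d$. If $\dim A<md$, its projection is null.

Otherwise $A$ coincides, near one of its points, with a submanifold $\Sigma$ of codimension at most $d=e+1$. The local flow of $\mathcal D$ preserves $A$, so $\mathcal D$ is tangent to $\Sigma$. Proposition~\ref{prop:jets} gives a nonempty submanifold $S\subset\{P=0\}\setminus\mathcal I(P)$ to which all the $f_v$ are tangent. But then every $f_{v_1}\cdots f_{v_s}P$ vanishes on $S$, so $S\subset\mathcal I(P)$. This is a contradiction.

For the last assertion, take $U=\R$, $P=x_d$, and
\[
\dot x_j=x_{j+1}\ \ (j\le d-2),\qquad \dot x_{d-1}=0,\qquad \dot x_d=u-x_1.
\]
Here $\mathcal I(P)$ is empty, because $f_vP=v-x_1$. Yet for each polynomial $u$ of degree at most $d-2$, some initial state gives $x_1(t)\equiv u(t)$ and $x_d(t)\equiv0$.
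\end{proof}

The next two lemmas compare $\kappa$ with an order of vanishing. The use of a minor, and part (1) of the first lemma, follow \cite{Ga95}.

\begin{lemma}\label{lem:reduce}
Let $X_1,\dots,X_m$ be analytic vector fields on $\R^d$.
\begin{enumerate}
\item Let $P$ be an $n\times n$ minor of the matrix $(B_1,\dots,B_n)$, where $B_j$ is a bracket of length at most $j$. Let $\xi=\sum_ig_iX_i$ with analytic coefficients $g_i$. If $\xi^\mu P(x)\ne0$, then $\dim\Delta^{n+\mu}(x)\ge n$.
\item Let $n=\dim\Delta^\infty(x_0)\ge1$. There are a minor $P$ as in (1), a coordinate function $\tau$, and univariate polynomials $u_1,\dots,u_m$ of degree at most $d-1$, such that
\begin{equation}\label{eq:xi}
\xi:=\sum_{i=1}^mu_i(\tau)X_i
\end{equation}
satisfies $\xi\tau(x_0)\ne0$ and $\ord_{x_0}^\xi P<\infty$. For these choices, $\kappa(x_0)\le d+\ord_{x_0}^\xi P$.
\end{enumerate}
\end{lemma}

\begin{proof}
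\emph{Proof of} (1). Expanding $\xi^\mu$, we find a word with $X_{i_1}\cdots X_{i_s}P(x)\ne0$ and $s\le\mu$. Write $P=\omega(B_1,\dots,B_n)$ for a constant $n$-form $\omega$, and apply repeatedly the identity
\[
X\big(\omega(B_1,\dots,B_n)\big)=(\mathcal L_X\omega)(B_1,\dots,B_n)+\sum_j\omega(B_1,\dots,[X,B_j],\dots,B_n).
\]
It expresses $X_{i_1}\cdots X_{i_s}P$ as a sum of $n$-forms evaluated on brackets of length at most $n+s$. Some term is nonzero at $x$, and its $n$ brackets are independent there.

\emph{Proof of} (2). Let $M\ni x_0$ be the $n$-dimensional manifold given by (F3). On some nonempty open subset of $M$, the spaces $\Delta^0:=0,\Delta^1,\dots,\Delta^n$ all have constant dimension. If $\Delta^j=\Delta^{j+1}$ there, the sections of the bundle $\Delta^j$ are preserved by every $[X_i,\cdot]$, so $\Delta^j=\Delta^\infty=TM$. Hence $\dim\Delta^j\ge j$ there for $j\le n$. We can therefore choose a minor $P$ as in (1) that is not identically zero on $M$.

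Since $M$ is connected and analytic, some derivative of $P|_M$, possibly of order zero, is nonzero at $x_0$. The brackets span $TM$, and each is a linear combination of words in the $X_i$. Therefore
\begin{equation}\label{eq:word}
X_{i_1}\cdots X_{i_s}P(x_0)\ne0\quad\text{for some word of length }s\ge0.
\end{equation}

As $n\ge1$, the $X_i$ do not all vanish at $x_0$. Write $X_v=\sum_iv_iX_i$. Choose a coordinate $\tau$, a neighbourhood $V$ of $x_0$ and an open ball $U\subset\R^m$ such that $X_v\tau\ne0$ on $V$ for all $v\in U$. Define
\[
f_v:=X_v/(X_v\tau).
\]
Each $X_i$ is a combination of the $f_v$ with analytic coefficients, so \eqref{eq:word} gives $x_0\notin\mathcal I(P)$. By Theorem~\ref{thm:universal}, there is a polynomial control $\tilde u$ of degree at most $d-1$ such that $P\not\equiv0$ along the resulting trajectory from $x_0$.

Along this trajectory $\tau=\tau(x_0)+t$, because $f_v\tau=1$. With $u(s):=\tilde u(s-\tau(x_0))$, it is thus a reparameterized trajectory of \eqref{eq:xi}, and $\ord_{x_0}^\xi P<\infty$. The bound on $\kappa(x_0)$ follows from (1).
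\end{proof}

\begin{lemma}\label{lem:lower}
Let $d\ge2$, and let $\xi$ and $g$ be analytic, with $\xi(0)\ne0$ and $1\le\mu:=\ord_0^\xi g<\infty$. Then the family $\xi,g\partial_1,\dots,g\partial_d$ has $\kappa(0)=\mu+1$.
\end{lemma}

\begin{proof}
Let $\mathfrak a_s$ be the ideal of germs $\varphi$ with $\ord_0^\xi\varphi\ge s$. Every field of the family maps $\mathfrak a_s$ into $\mathfrak a_{s-1}$ for $1\le s\le\mu$. By induction on $k$, every bracket of length $k\le\mu$, except $\xi$ itself, has coefficients in $\mathfrak a_{\mu-k+1}$. So $\Delta^\mu(0)=\R\,\xi(0)$. By the Leibniz rule, $\ad_\xi^\mu(g\partial_j)(0)=\xi^\mu g(0)\,\partial_j$, so $\Delta^{\mu+1}(0)=\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For an integer $D\ge2$, put
\[
p_D:=(q-1)\tfrac{D(D+1)}2+D,\qquad \delta_D:=q+D-1.
\]
Since $(D-1)(D-2)\ge0$,
\begin{equation}\label{eq:count}
p_D+(D-1)\delta_D=(q-1)\tfrac{D^2+3D-2}{2}+D^2\le D^2q.
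\end{equation}

If $\Delta^\infty(x_0)=0$, then $\kappa(x_0)=1$. Otherwise take $P$ and $\xi$ from Lemma~\ref{lem:reduce}(2). A bracket of length $k$ has degree at most $k(q-1)+1$, so $\deg P\le p_d$. Also $\deg\xi\le\delta_d$. Theorem~\ref{thm:mult} and \eqref{eq:count}, with $D=d$, give
\begin{equation}\label{eq:final}
\kappa(x_0)\le D+2^{D+1}(D^2q)^D\le(4D^2q)^D.
\end{equation}

For the lower bound, take $\xi=\partial_1+\sum_{j<d}x_j^q\,\partial_{j+1}$ and $g=x_d^q$. Along the trajectory from $0$, the coordinate $x_j$ has order $1+q+\dots+q^{j-1}$. Thus $g$ has order $q+\dots+q^d$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
We use the Pfaffian chain of \cite{Gh}, omitting the preactivations. Let $y:\R^d\to\R^R$ list the functions $\sigma^{(j)}(s^{(\ell)}_a)$ for $0\le j\le r$, ordered by layer and, within a neuron, by decreasing $j$. By the chain rule and the Riccati equation, a partial derivative of $\sigma^{(j)}(s^{(\ell)}_a)$ is the same partial derivative of $s^{(\ell)}_a$ times a polynomial of degree at most two in $y$. By induction on $\ell$, the list $y$ is a Pfaffian chain whose partial derivatives are polynomials of degree at most $2L$ in $y$ alone.

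Put $q=2L+1$. It follows that:
\begin{enumerate}
\item[(a)] each $X_iy_j$ is a polynomial in $y$ of degree at most $q$;
\item[(b)] each coefficient of a bracket of length $k$ is a polynomial in $y$ of degree at most $2L(k-1)+1\le k(q-1)+1$.
\end{enumerate}
None of these polynomials depends on the hidden biases.

\emph{Proof of} (1). Put $D=R+1$ and assume first that $d\le D$. We may suppose that $\Delta^\infty(x_0)\ne0$. Take $P$, $\tau$ and $\xi$ from Lemma~\ref{lem:reduce}(2). By (a), the map $(\tau,y):\R^d\to\R^D$ sends the trajectories of $\xi$ to those of a polynomial field $\tilde\xi$ of degree at most $\delta_D$. The first component of $\tilde\xi$ is nonzero at the image of $x_0$. By (b), $P=\tilde P(y)$ with $\deg\tilde P\le p_D$. The order of $P$ along $\xi$ equals that of $\tilde P$ along $\tilde\xi$, so Theorem~\ref{thm:mult} again gives \eqref{eq:final}. This is the bound $\kappa(x_0)\le k_*$.

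For general $d$, suppose that $\kappa(x_0)>k_*$. Choose a covector $\theta$ that vanishes on $\Delta^{k_*}(x_0)$ but not on $\Delta^\infty(x_0)$, and let $K=\ker W^{(1)}\cap\ker\theta$. The fields are invariant under translation by $K$. They descend to fields of the form \eqref{eq:fields}, with the same widths, on $\R^d/K$, which has dimension at most $n_1+1\le D$. Brackets project to brackets and $\theta$ descends to the quotient. So the quotient system also has degree of nonholonomy greater than $k_*$, contradicting the first case.

\emph{Proof of} (2). By (1), we may assume that $k\le k_*$. The cases $\rho\ge d$ and $W^{(1)}=0$ are trivial. Otherwise $\mathcal Z_{k,\rho}$ is the zero set of the sum of the squares of the $(\rho+1)$-minors of the bracket matrix. By (b), this sum is a polynomial in $y$ of degree at most $4dLk_*$. Since $y$ depends only on $W^{(1)}x$, the locus is the product of a linear space with a Pfaffian zero set in $\R^n$, where $n\le n_1\le R$. By (F2),
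\[
\Betti(\mathcal Z_{k,\rho})\le2^{R(R-1)/2}\,O(dRLk_*)^{2R}.
\]
As $L\le R$, we have $k_*\le(R+1)^{O(R)}$, and the claim follows.

\emph{Proof of} (3). Choose $t_0$ with $\sigma''(t_0)\ne0$. Let $N=2s$, use coordinates $(x_j,x_j')_{j\le s}$ on $\R^N$, and put
\[
\phi_j=\sigma(t_0+x_j'+x_j)+\sigma(t_0+x_j'-x_j)-2\sigma(t_0).
\]
Take $\xi=\partial_{x_1}+\sum_{j<s}\phi_j\partial_{x_{j+1}}$ and $g=\phi_s$. On the trajectory from $0$ we have $x'=0$ and $\phi_j\sim\sigma''(t_0)x_j^2$, so $g$ has order $2+\dots+2^s$. The family in Lemma~\ref{lem:lower} then has $\kappa(0)=2^{s+1}-1>2^{N/2}$. It uses one layer of $N$ neurons with $W^{(1)}$ invertible, so changing the hidden biases only translates it.

For the second example, let $\phi(t)=\sigma(t_0+t)+\sigma(t_0-t)-2\sigma(t_0)$. Apply Lemma~\ref{lem:lower} in the plane with $\xi=\partial_1$ and with $g$ the $L$-fold iterate of $\phi$ evaluated at $x_1$, which has order $2^L$.
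\end{proof}

For Theorem~\ref{thm:generic} we need a multiplicity estimate in which a codimension replaces the ambient dimension. We obtain it by slicing the Milnor fibres of the deformation used in \cite{Ga99}.

\begin{lemma}\label{lem:codim}
Let $\xi$ be a polynomial field of degree at most $\delta$ on $\R^D$, let $\tau$ be a coordinate, and let $P$ be a polynomial of degree at most $p$. Let $1\le c\le p$ and put $\nu=p+(c-1)\delta$. Suppose that $\xi\tau\ne0$ and $\ord^\xi P<\infty$ on a nonempty submanifold $A\subset\R^D$ of codimension at most $c$. Then $\ord_x^\xi P\le c(2\nu+4)^{2c}$ at some point $x\in A$.
\end{lemma}

\begin{proof}
Work in $\Omega=\{\xi\tau\ne0\}\subset\C^D$. For $x\in\Omega$, consider the equations
\[
\xi^j\big(P+g(\tau)\big)(x)=0,\qquad 0\le j\le c,
\]
on a univariate polynomial $g$ of degree at most $c$. They are triangular in the values $g(\tau),\dots,g^{(c)}(\tau)$, with diagonal entries $(\xi\tau)^j$. So they have a unique solution $g=\Gamma(x)$, and $\Gamma:\Omega\to\C^{c+1}$ is a regular map. Outside a proper algebraic subset of $\C^{c+1}$, the fibres of $\Gamma$ are empty or have codimension $c+1$. Fix $g$ outside that subset. Then $\varepsilon g$ is outside it for all but finitely many $\varepsilon$.

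Put $P_\varepsilon=P+\varepsilon g(\tau)$, and let $\mathcal V_k$ be the closure in $\Omega\times\C$ of
\[
\{(x,\varepsilon):\ \varepsilon\ne0,\ \ \xi^jP_\varepsilon(x)=0\text{ for }0\le j<k\}.
\]
Each component of $\mathcal V_{c+1}$ that meets $\{\varepsilon=0\}$ dominates the $\varepsilon$-line, so it has dimension at most $D-c$. Hence $E:=\mathcal V_{c+1}\cap\{\varepsilon=0\}$ is empty or has codimension greater than $c$ in $\Omega$.

Choose an algebraic Whitney stratification of $\Omega\times\C$ that is compatible with $\mathcal V_1,\dots,\mathcal V_{c+1}$ and $\{\varepsilon=0\}$, and satisfies Thom's condition for the function $\varepsilon$. The real manifold $A$ is not contained in a complex algebraic set of codimension greater than $c$. So some $x\in A$ lies on a stratum $S\subset\{\varepsilon=0\}$ of codimension at most $c$ in $\Omega$. As $E$ is a union of strata, $x\notin E$. The Milnor fibres $F_k$ at $x$ are therefore empty for $k>c$.

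Let $H\subset\C^D$ be a complex affine subspace through $x$, of dimension at most $c$, transverse to $S$. Restriction to a transverse slice preserves the cohomology of a Milnor fibre \cite[Lemma~4.3.4]{Sch}, so $\chi(F_k)=\chi(F_k\cap H)$. We may use closed balls to define these fibres. For $k\le c$, the set $F_k\cap H$ is then given, in at most $2c$ real variables, by one quadratic inequality and by
\[
-\sum_{j<k}|\xi^jP_\varepsilon|^2\ge0,
\]
which has degree at most $2\nu$. By (F1), $|\chi(F_k)|\le(2\nu+4)^{2c}$. Theorem~\ref{thm:euler} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $q=2L+1$ and $k_0=(4d^2q)^{2d}$. Since $r=0$, the chain $y$ is the vector of the $N$ neuron outputs. The activation is a nonconstant solution of an autonomous scalar equation, so it is a diffeomorphism of $\R$ onto an open interval $I$. For each $x\in\R^d$ and $y\in I^N$ there is thus exactly one vector of hidden biases $b(x,y)$ for which the neuron outputs at $x$ equal $y$. The map $b$ is smooth.

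By (b) in the previous proof, the spaces $\Delta^k$ depend only on $y$, and by Theorem~\ref{thm:net}, $\Delta^\infty=\Delta^{k_*}$. Hence
\[
\mathcal B:=\{y\in I^N:\ \dim\Delta^{k_0}<\dim\Delta^\infty\}
\]
is semialgebraic. The exceptional biases form the set $b(\R^d\times\mathcal B)$, which is null if $\mathcal B$ is empty or has codimension greater than $d$.

Suppose otherwise. Then $\mathcal B$ contains a nonempty submanifold $\mathcal B'$ of codimension at most $d$ on which $n=\dim\Delta^\infty$ is constant and positive. Pick $y_0\in\mathcal B'$, and apply Lemma~\ref{lem:reduce}(2) at $x_0=0$ to the network with biases $b(0,y_0)$. As in the previous proof, we get a polynomial $\tilde P$ and a polynomial field $\tilde\xi$ on $\R\times\R^N$. Their degrees are at most $p_d$ and $\delta_d$, because $n\le d$ and $\deg u_i\le d-1$.

The conditions $\tilde\xi\tau\ne0$ and $\ord^{\tilde\xi}\tilde P<\infty$ are open, so they hold on a neighbourhood $A$ of $(0,y_0)$ in $\R\times\mathcal B'$. Lemma~\ref{lem:codim} with $c=d$, together with \eqref{eq:count}, gives a point $(t,y)\in A$ where the order is at most $d(2d^2q+4)^{2d}$.

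Choose $x$ with $\tau(x)=t$, and consider the network with biases $b(x,y)$. The same $\tilde P$ and $\tilde\xi$ represent its minor and its field \eqref{eq:xi}, and $\dim\Delta^\infty(x)=n$. Lemma~\ref{lem:reduce}(1) gives
\[
\kappa(x)\le d+d(2d^2q+4)^{2d}\le2d\big(\tfrac73d^2q\big)^{2d}\le k_0,
\]
where we used $d^2q\ge12$. This contradicts $y\in\mathcal B$.
\end{proof}

It remains to prove Theorem~\ref{thm:chow}. Linearizing along a path that is traversed and then retraced is the method of Coron \cite{Co} and Sontag \cite{So}. Our task is to bound the degrees of the path and of its variations.

\begin{proof}[Proof of Theorem~\ref{thm:chow}]
We first work with the fields $\widehat X_i$ of (F4), starting from $0$.

Take $f_v=\sum_iv_i\widehat X_i$ and $e=d-2$. The submanifold $\{x=0\}\subset J_{e+1}$ has codimension $d$, and $\mathcal D$ is not tangent to it where $f(0,u^0)\ne0$. Flowing a small piece of it for small positive times gives a submanifold of codimension $e+1$ to which $\mathcal D$ is tangent. The manifold $S$ given by Proposition~\ref{prop:jets} is open, because the $\widehat X_i$ are bracket generating. Hence the map sending $(t,u)$ to the endpoint $x_u(t)$ is a submersion at some $(T_0,v)$, with $T_0>0$ and $\deg v\le d-2$.

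Let $\Phi_s$ be the flow under the control $v$, and put
\[
Y_i(s):=D\Phi_s(0)^{-1}\widehat X_i(\Phi_s(0)).
\]
By the variational formula, the image of the differential at $(T_0,v)$ lies in the span of the vectors $D\Phi_{T_0}(0)Y_i(s)$ for $0\le s\le T_0$. So the vectors $Y_i(s)$ span $\R^d$. By analyticity, so do the coefficients $y_{i,k}$ of the expansions $Y_i(s)=\sum_ky_{i,k}s^k$.

For small $T>0$, consider the control
\[
u^*(t):=-2t\,v(T-t^2),\qquad |t|\le\sqrt T,
\]
which has degree at most $2d-3$. Its flow from time $-\sqrt T$ to time $t$ is $\Phi_{T-t^2}$, so it returns to $0$ at time $\sqrt T$. Adding a multiple of $t^{2j}$ to the $i$th component of $u^*$ moves the endpoint with derivative
\[
G_{i,j}(T)=\int_{-\sqrt T}^{\sqrt T}t^{2j}\,Y_i(T-t^2)\,dt=\int_0^T(T-s)^{j-1/2}\,Y_i(s)\,ds.
\]
We claim that for some $T$, the vectors $G_{i,j}(T)$ with $0\le j\le d-1$ span $\R^d$.

Since $G_{i,j}'=(j-\tfrac12)G_{i,j-1}$ for $j\ge1$, these vectors are nonzero multiples of the derivatives of order at most $d-1$ of the curves
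\[
G_{i,d-1}(T)=\sum_k\mathrm B\big(k+1,d-\tfrac12\big)\,y_{i,k}\,T^{k+d-1/2},
\]
where $\mathrm B$ is the Beta function. By this expansion, the values of these curves on any interval of small positive $T$ span $\R^d$. Let $S_j(T)$ be the span of their derivatives of order at most $j$, and pass to an interval on which $S_0,\dots,S_{d-1}$ have constant dimensions. There $\dim S_0\ge1$. If $S_j=S_{j+1}$, then $S_j$ is independent of $T$ and hence equals $\R^d$. So the dimensions increase strictly until they reach $d$, and $S_{d-1}=\R^d$. This proves the claim.

Rescale time to $[0,1]$. Let $E$ and $\widehat E$ be the endpoint maps of the fields $X_i$ and $\widehat X_i$ on the space of polynomial controls of degree at most $2d-2$. We have found $u^*$ in this space such that $\widehat E(u^*)=0$ and $\widehat E$ is a submersion at $u^*$. By (F4), the maps $u\mapsto\Theta_\lambda^{-1}E(\lambda u)$ converge to $\widehat E$ in $C^1$ on a ball $B$ about $u^*$. The inverse function theorem then gives $\eta>0$ such that, for all small $\lambda>0$,
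\[
E(\lambda B)\supset\{x:\ \max_j|x_j|^{1/w_j}\le\eta\lambda\}.
\]
Given $x\ne x_0$ near $x_0$, take $\lambda=\eta^{-1}\max_j|x_j|^{1/w_j}$. By (F4), $\lambda$ is comparable to $\dist(x_0,x)$, so the control in $\lambda B$ that reaches $x$ has the required size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} A.~Bella\"iche, \emph{The tangent space in sub-Riemannian geometry}, Sub-Riemannian Geometry, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

\bibitem{BS} M.~Bianchini and F.~Scarselli, \emph{On the complexity of neural network classifiers: a comparison between shallow and deep architectures}, IEEE Trans. Neural Netw. Learn. Syst. 25 (2014), 1553--1565.

\bibitem{Bi} G.~Binyamini, \emph{Multiplicity estimates: a Morse-theoretic approach}, Duke Math. J. 165 (2016), 95--128; arXiv:1406.1858.

\bibitem{Co} J.-M.~Coron, \emph{Global asymptotic stabilization for controllable systems without drift}, Math. Control Signals Systems 5 (1992), 295--312.

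\bibitem{CLT} C.~Cuchiero, M.~Larsson and J.~Teichmann, \emph{Deep neural networks, generic universal interpolation, and controlled ODEs}, SIAM J. Math. Data Sci. 2 (2020), 901--919.

\bibitem{Ga95} A.~Gabrielov, \emph{Multiplicities of zeros of polynomials on trajectories of polynomial vector fields and bounds on degree of nonholonomy}, Math. Res. Lett. 2 (1995), 437--451.

\bibitem{Ga99} A.~Gabrielov, \emph{Multiplicity of a zero of an analytic function on a trajectory of a vector field}, The Arnoldfest, Fields Inst. Commun. 24, 1999, 191--200; arXiv:math/9702229.

\bibitem{GJR} A.~Gabrielov, F.~Jean and J.-J.~Risler, \emph{Multiplicity of polynomials on trajectories of polynomial vector fields in $\C^3$}, Banach Center Publ. 44 (1998), 109--121.

\bibitem{GV} A.~Gabrielov and N.~Vorobjov, \emph{Complexity of computations with Pfaffian and Noetherian functions}, Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, Kluwer, 2004, 211--250.

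\bibitem{Gh} B.~Gharesifard, \emph{On the topology of neural network superlevel sets}, arXiv:2603.02973, 2026.

\bibitem{LL} P.~Lezeau and M.~Lotz, \emph{Tubular neighbourhoods of Pfaffian sets and applications to neural networks}, arXiv:2607.08370, 2026.

\bibitem{Mi} J.~Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem{Na} T.~Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan 18 (1966), 398--404.

\bibitem{Ri} J.-J.~Risler, \emph{A bound for the degree of nonholonomy in the plane}, Theoret. Comput. Sci. 157 (1996), 129--136.

\bibitem{SKB} M.~A.~Sarafrazi, \"U.~Kotta and Z.~Bartosiewicz, \emph{Finite determination of accessibility and geometric structure of singular points for nonlinear systems}, arXiv:1908.02905, 2019.

\bibitem{Sch} J.~Sch\"urmann, \emph{Topology of Singular Spaces and Constructible Sheaves}, Birkh\"auser, 2003.

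\bibitem{So} E.~D.~Sontag, \emph{Control of systems without drift via generic loops}, IEEE Trans. Automat. Control 40 (1995), 1210--1219.

\bibitem{Su} H.~J.~Sussmann, \emph{Single-input observability of continuous-time systems}, Math. Systems Theory 12 (1979), 371--393.

\bibitem{TG} P.~Tabuada and B.~Gharesifard, \emph{Universal approximation power of deep residual neural networks through the lens of control}, IEEE Trans. Automat. Control 68 (2023), 2715--2728.

\bibitem{WS} Y.~Wang and E.~D.~Sontag, \emph{Orders of input/output differential equations and state-space dimensions}, SIAM J. Control Optim. 33 (1995), 1102--1126.

\end{thebibliography}

\end{document}
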